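# A Short Proof of Nickl's Theorem on Convolutions of Random Signed Measures

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G$ be $\mathbb T^d$ or $\mathbb R^d$, and suppose that random finite signed measures $\mu_n$ converge, in law, in probability, or almost surely, as processes indexed by a Sobolev ball of order $s>d/2$. Nickl proved that $\mu_n*K$ then converges in the same sense in $\mathsf C_0(G)$ if $K\in\mathsf W_2^s(G)$, and in $L^2(G)$ if $K\in W_1^s(G)$. We give a short proof that uses no spaces of negative smoothness. The same argument gives his companion theorem in $L^1(\mathbb R^d)$, for Hölder–Zygmund balls of order $s>0$, with the condition $K\in B^s_{11}$ relaxed to $K\in B^s_{1\infty}$. For integrable $K$, the relaxed condition is necessary if the conclusion is to hold for all convergent sequences.

**Keywords** Convolution · Random signed measure · Sobolev ball · Functional limit theorem

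**Mathematics Subject Classification** Primary 60F17 · Secondary 28A33 · 46E35

## 1 Introduction

If $Y$ and $Z$ are independent and $Z$ has density $K$, then $Y+Z$ has density $\mathbb P^Y*K$. An estimator $\tilde{\mathbb P}_n$ of $\mathbb P^Y$ therefore yields an estimator of this density, with normalized error $\mu_n*K$, where $\mu_n=\sqrt n(\tilde{\mathbb P}_n-\mathbb P^Y)$. Such terms drive the $\sqrt n$-limit theorems for convolutions of density estimators due to Schick and Wefelmeyer [10] and Giné and Mason [4]. Nickl [8] isolated the general principle: if $\mu_n$ converges uniformly over a suitable ball $\mathcal U$ of smooth functions and $K$ is regular enough, then $\mu_n*K$ converges in $\mathsf C_0$ or $L^2$ (his Theorem 1) or in $L^1$ (his Theorem 2).

The proof in [8] realizes $\mu_n$ in a Sobolev or Besov space of negative order, by means of duality theorems, and then shows that convolution is continuous on that space. Negative-order spaces are also the setting of later work on self-convolutions by Castillo and Nickl [2]. We know of no other proof of the two theorems.

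The purpose of this note is to show that these spaces are not needed. The number $\mu*f(x)$ is the integral of $f(x-\cdot)$ against $\mu$, and $\mathcal U$ is invariant under translations and reflection. This gives the estimate needed in $\mathsf C_0$ at once. The estimates in $L^2$ and $L^1$ follow by applying it to $f=K*g$, with $g$ a test function.

The ingredients are familiar. Moving a kernel from the measure to the test function is standard for smoothed empirical processes; see, e.g., [5, 9]. The one-line Besov estimate in the proof of Theorem 2 is a case of an inequality of Burenkov [1]; see Kühn and Schilling [6, Theorem 2.1]. Our Lemma 2 is Lemma 4 of [8], and its proof is a compressed form of the argument there. All of these steps are proved below. What we add is the observation that they suffice.

Section 2 contains the definitions and a continuity lemma, and Sect. 3 proves both theorems. Section 4, which the proofs do not use, gives an example, a converse, and a comparison with [8].

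## 2 Random Measures as Bounded Processes

### 2.1 Function Spaces

We identify $\mathbb T^d$ with $[-\pi,\pi)^d$. Kernels, test functions and measures are real. We write $M(G)$ for the finite signed Borel measures, $\mathsf C_0(G)$ for the continuous functions vanishing at infinity (all continuous functions if $G=\mathbb T^d$), and $\mathcal D$ for the smooth compactly supported functions on $G$.

Let $Ff(k)=\int_G e^{-ik\cdot x}f(x)\,dx$, for $k$ in $\mathbb Z^d$ or $\mathbb R^d$, and let $dk$ be $(2\pi)^{-d}$ times counting or Lebesgue measure. Then $F(f*g)=Ff\,Fg$ and $\|Ff\|_2=\|f\|_2$. Put $\langle k\rangle=(1+|k|^2)^{1/2}$. For $s>d/2$,

$$\mathsf W_2^s(G)=\{f\in \mathsf C_0(G)\cap L^2(G):\ \|f\|_{s,2}:=\|\langle k\rangle^sFf\|_2<\infty\}.$$

Its unit ball $\mathcal U_2^s$ is uniformly bounded, by Fourier inversion and the Cauchy–Schwarz inequality.

Write $s=m+\sigma$ with $m$ an integer and $0\le\sigma<1$. Then $K\in W_1^s(G)$ means that the weak derivatives of $K$ of orders $0,\dots,m$ are integrable and, if $\sigma>0$, that each derivative $f$ of order $m$ satisfies

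$$[f]_\sigma:=\int_G\|f(\cdot-y)-f\|_1\,|y|^{-d-\sigma}\,dy<\infty .$$

(The term $-f$ is missing from the displayed definition in [8], but is present where the definition is used.)

On $\mathbb R^d$, fix a real, even, smooth $\varphi_0$ that equals $1$ for $|k|\le1$ and $0$ for $|k|\ge3/2$. Define real, even Schwartz functions $\Phi_u$ by $F\Phi_0=\varphi_0$ and $F\Phi_u(k)=\varphi_0(2^{-u}k)-\varphi_0(2^{1-u}k)$ for $u\ge1$. The Besov space $B^s_{pq}(\mathbb R^d)$ is defined by finiteness of

$$\|f\|_{s,p,q}=\big\|\big(2^{us}\|\Phi_u*f\|_p\big)_{u\ge0}\big\|_{\ell^q}.$$

We only use $s>0$. In this case $f=\sum_u\Phi_u*f$ gives $\|f\|_p\le(1-2^{-s})^{-1}\|f\|_{s,p,\infty}$, so that $B^s_{11}\subset B^s_{1\infty}\subset L^1$. The closure of the Schwartz functions in $B^s_{\infty\infty}$ is denoted by $\mathring{\mathsf B}^s_{\infty\infty}(\mathbb R^d)$. Its unit ball $\mathcal U^s_\infty$ is a bounded subset of $\mathsf C_0(\mathbb R^d)$.

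Other normalizations of $F$ and other choices of $\varphi_0$ give equivalent norms [11, Sect. 2.3.2]. They affect only the constants in the estimates below.

### 2.2 Passing to the Limit

Let $\mathcal U$ be a nonempty, uniformly bounded class of Borel functions on $G$. Each $\mu\in M(G)$ defines an element $f\mapsto\int f\,d\mu$ of $\ell^\infty(\mathcal U)$, the space of bounded functions on $\mathcal U$ with the supremum norm $\|\cdot\|_{\mathcal U}$. A random signed measure is any map from a probability space to $M(G)$. No measurability is assumed, and convergence is understood in terms of outer expectations and probabilities, as in [3, Chap. 3].

**Lemma 1** *Let $B$ be a Banach space and $T:M(G)\to B$ a linear map with $\|T\mu\|_B\le C\|\mu\|_{\mathcal U}$. If random signed measures $\mu_n$ converge in $\ell^\infty(\mathcal U)$ in law, in probability, or almost surely, then $T\mu_n$ converges in $B$ in the same sense.*

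*Proof* The map $T$ extends, with the same bound, to the closure $H$ of the image of $M(G)$ in $\ell^\infty(\mathcal U)$. Let $\xi$ be the limit of $\mu_n$. The bounded Lipschitz function $\min(1,\operatorname{dist}(\cdot,H))$ vanishes at every $\mu_n$, and hence almost surely at $\xi$. So we may take $\xi$ to be $H$-valued.

The inequality $\|T\mu_n-T\xi\|_B\le C\|\mu_n-\xi\|_{\mathcal U}$ settles convergence in probability and almost sure convergence. For convergence in law, let $\psi:B\to\mathbb R$ be bounded and continuous. By Tietze's theorem, $\psi\circ T$ has a bounded continuous extension $\tilde\psi$ from $H$ to $\ell^\infty(\mathcal U)$, and

$$E^*\psi(T\mu_n)=E^*\tilde\psi(\mu_n)\to E\tilde\psi(\xi)=E\psi(T\xi).\qquad\square$$

## 3 Convolution with a Fixed Kernel

Let $\mathsf X$ be $\mathsf W_2^s(G)$ or $\mathring{\mathsf B}^s_{\infty\infty}(\mathbb R^d)$, with unit ball $\mathcal U$. Since $\langle k\rangle$ and $\Phi_u$ are even, $f\mapsto f(x-\cdot)$ is an isometry of $\mathsf X$ for each $x$. Hence, for $\mu\in M(G)$ and $f\in\mathsf X$,

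$$|\mu*f(x)|=\Big|\int_G f(x-y)\,d\mu(y)\Big|\le\|f\|_{\mathsf X}\,\|\mu\|_{\mathcal U}.\tag{1}$$

Now let $K\in L^1(G)$ be such that $K*g\in\mathsf X$ for all $g\in\mathcal D$, and let $(p,q)$ be $(2,2)$ or $(1,\infty)$. By the converse of Hölder's inequality, every $h\in L^1(G)$ satisfies

$$\|h\|_p=\sup\{|h*g(0)|:g\in\mathcal D,\ \|g\|_q\le1\},$$

whether or not the two sides are finite. Take $h=\mu*K$. Fubini's theorem gives $h\in L^1(G)$ and $h*g=\mu*(K*g)$, so (1) implies

$$\|\mu*K\|_p\le\|\mu\|_{\mathcal U}\,\sup\{\|K*g\|_{\mathsf X}:g\in\mathcal D,\ \|g\|_q\le1\}.\tag{2}$$

**Theorem 1** (Nickl [8, Theorem 1]) *Let $G$ be $\mathbb T^d$ or $\mathbb R^d$, and let $s>d/2$. Assume that random signed measures $\mu_n$ on $G$ converge in $\ell^\infty(\mathcal U^s_2)$ in law, in probability, or almost surely. Then $\mu_n*K$ converges in the same sense*

1. *in $\mathsf C_0(G)$, if $K\in\mathsf W^s_2(G)$;*
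2. *in $L^2(G)$, if $K\in W^s_1(G)$.*

*Proof* In Part 1, $\mu*K\in\mathsf C_0(G)$ by dominated convergence, and (1) with $f=K$ is the hypothesis of Lemma 1.

In Part 2, put $A_s(K)=\sup_k\langle k\rangle^s|FK(k)|$, which is finite by Lemma 2 below. For $g\in\mathcal D$ we have $K*g\in\mathsf C_0(G)\cap L^2(G)$ and

$$\|K*g\|_{s,2}=\|\langle k\rangle^sFK\,Fg\|_2\le A_s(K)\|g\|_2 .$$

Thus (2) gives $\|\mu*K\|_2\le A_s(K)\|\mu\|_{\mathcal U_2^s}$, and Lemma 1 applies. $\square$

**Lemma 2** *If $s>0$ and $K\in W_1^s(G)$, then $A_s(K)<\infty$.*

*Proof* Since $|FK|\le\|K\|_1$, it suffices to bound $|k|^s|FK(k)|$ for $|k|\ge1$. Choose $j$ with $|k_j|\ge|k|/\sqrt d$ and let $f=\partial_j^mK$, where $s=m+\sigma$ as above. Then

$$|k|^s|FK(k)|\le d^{m/2}|k|^\sigma|Ff(k)|.$$

If $\sigma=0$, the right side is at most $d^{m/2}\|f\|_1$. If $\sigma>0$, integrate the inequality

$$|e^{-ik\cdot y}-1|\,|Ff(k)|\le\|f(\cdot-y)-f\|_1$$

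against $|y|^{-d-\sigma}dy$ over the ball $|y|\le1/|k|$, which lies in $[-\pi,\pi)^d$. After a rotation and a dilation, this gives

$$c\,|k|^\sigma|Ff(k)|\le[f]_\sigma,\qquad c=\int_{|z|\le1}|e^{-iz_1}-1|\,|z|^{-d-\sigma}dz>0.$$

There are only $d$ choices of $f$, so the bound is uniform in $k$. $\square$

Inequality (2) also covers $L^1(\mathbb R^d)$. As $B^s_{11}\subset B^s_{1\infty}$, the next statement contains Theorem 2 of [8].

**Theorem 2** *Let $s>0$ and $K\in B^s_{1\infty}(\mathbb R^d)$. If random signed measures $\mu_n$ on $\mathbb R^d$ converge in $\ell^\infty(\mathcal U^s_\infty)$ in law, in probability, or almost surely, then $\mu_n*K$ converges in $L^1(\mathbb R^d)$ in the same sense.*

*Proof* Let $g\in\mathcal D$. From $\|\Phi_u*K*g\|_\infty\le\|\Phi_u*K\|_1\|g\|_\infty$ we get

$$\|K*g\|_{s,\infty,\infty}\le\|K\|_{s,1,\infty}\|g\|_\infty .$$

To see that $K*g\in\mathring{\mathsf B}^s_{\infty\infty}$, put $K_j=K1_{\{|x|\le j\}}$. Then $K_j*g\in\mathcal D$, and letting $\Phi_u$ act on $g$ gives

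$$\|K*g-K_j*g\|_{s,\infty,\infty}\le\|K-K_j\|_1\|g\|_{s,\infty,\infty}\to0 .$$

So (2) yields $\|\mu*K\|_1\le\|K\|_{s,1,\infty}\|\mu\|_{\mathcal U^s_\infty}$, and Lemma 1 applies. $\square$

*Remark 1* (The limit) Let $\xi$ be the limit of $\mu_n$, extended from $\mathcal U$ to $\mathsf X$ by homogeneity, and let $\eta=T\xi$ be the limit of $\mu_n*K$. In $\mathsf C_0(G)$ we have $\eta(x)=\xi(K(x-\cdot))$. In $L^2(G)$ and $L^1(\mathbb R^d)$, $\eta$ is determined by $\eta*g(0)=\xi((K*g)(-\,\cdot))$ for $g\in\mathcal D$. Indeed, these identities hold for measures and extend to $H$ by continuity.

## 4 Some Complements

### 4.1 Adding a Uniform Random Variable

*Example 1* Let $Y$ be real-valued and let $Z$ be independent of $Y$ with density $K=1_{[0,1]}$. Since $\int\Phi_1=0$, the function $\Phi_1$ has a Schwartz primitive $\Psi$, and for $u\ge1$

$$\Phi_u*K(x)=\Psi(2^{u-1}x)-\Psi(2^{u-1}(x-1)).$$

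Hence $\|\Phi_u*K\|_1\le2^{2-u}\|\Psi\|_1$ and $K\in B^1_{1\infty}(\mathbb R)$. If $\sqrt n(\tilde{\mathbb P}_n-\mathbb P^Y)$ converges in law in $\ell^\infty(\mathcal U^1_\infty)$, Theorem 2 shows that $\sqrt n(\tilde{\mathbb P}_n*K-\mathbb P^Y*K)$ converges in law in $L^1(\mathbb R)$. Theorem 2 of [8] does not apply with $s=1$, because the elements of $B^1_{11}(\mathbb R)$ are continuous.

### 4.2 Necessary Conditions on the Kernel

The three quantities $\|K\|_{s,2}$, $A_s(K)$ and $\|K\|_{s,1,\infty}$ that appear in Sect. 3 must be finite for the respective conclusions to hold.

**Proposition 1** *Assume that $\mu_n*K$ converges in $B$ for every nonrandom sequence $\mu_n\in M(G)$ that converges in $\ell^\infty(\mathcal U)$.*

1. *If $\mathcal U=\mathcal U_2^s$, $s>d/2$, $B=\mathsf C_0(G)$ and $K\in\mathsf C_0(G)$, then $K\in\mathsf W_2^s(G)$.*
2. *If $\mathcal U=\mathcal U_2^s$, $s>d/2$, $B=L^2(G)$ and $K\in L^1(G)$, then $A_s(K)<\infty$.*
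3. *If $\mathcal U=\mathcal U_\infty^s$, $s>0$, $B=L^1(\mathbb R^d)$ and $K\in L^1(\mathbb R^d)$, then $K\in B^s_{1\infty}(\mathbb R^d)$.*

*Proof* There is a constant $C$ with $\|\mu*K\|_B\le C\|\mu\|_{\mathcal U}$ for all $\mu$. Otherwise, rescaling would give $\mu_n$ with $\|\mu_n\|_{\mathcal U}\to0$ and $\|\mu_n*K\|_B\to\infty$.

In Parts 1 and 2, take $d\mu=g\,dx$ with $g$ a Schwartz function (a smooth function if $G=\mathbb T^d$). Plancherel's theorem and the Cauchy–Schwarz inequality give $\|\mu\|_{\mathcal U}\le\|\langle k\rangle^{-s}Fg\|_2$.

In Part 1 it follows that $|K*g(0)|\le C\|\langle k\rangle^{-s}Fg\|_2$. By the Riesz representation theorem there is a complex-valued $w\in L^2(dk)$ such that, for all $g$,

$$K*g(0)=\operatorname{Re}\int w\,\langle k\rangle^{-s}Fg\,dk.$$

Therefore $K=\operatorname{Re}F^{-1}(\langle k\rangle^{-s}w)\in\mathsf W_2^s(G)$.

In Part 2 we obtain

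$$\int\big(|FK|^2-C^2\langle k\rangle^{-2s}\big)|Fg|^2\,dk\le0 .$$

The expression in parentheses is continuous and even, and $Fg$ can be any real, even, smooth function of compact support. So that expression is nowhere positive, and $A_s(K)\le C$.

In Part 3, take $d\mu=\Phi_u\,dx$. For $f\in\mathcal U^s_\infty$ we have $|\int f\,d\mu|=|\Phi_u*f(0)|\le2^{-us}$. Hence $\|\Phi_u*K\|_1\le C2^{-us}$ for all $u$. $\square$

Part 3 is in the spirit of the classical descriptions of multipliers between Lipschitz classes; see [7] and the work of Zygmund cited there.

### 4.3 Comparison with the Distributional Proof

The proofs in [8] first identify the duals of $\mathsf W_2^s$ and $\mathring{\mathsf B}^s_{\infty\infty}$ with $W_2^{-s}$ and $B_{11}^{-s}$ and transfer the convergence of $\mu_n$ to these spaces (Lemmas 1–3 there). They also use the density of test functions in both duals and, for $L^2$, the imbedding $W_1^s\subset L^2$. The $L^1$ case further requires the lifting theorem for Besov spaces, the inclusions $M(\mathbb R^d)\subset B^0_{1\infty}$ and $B^0_{11}*B^0_{1\infty}\subset B^0_{11}$, and a multiplier estimate for dyadic blocks. The general convolution inequalities of [1, 6] can shorten this last part, but they leave the duality step in place.

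Inequalities (1) and (2) replace all of these tools. Two steps of [8] remain: the extension of a bounded linear map by continuity, and Lemma 2. The content of the latter cannot be avoided. By Proposition 1, for $s>d/2$, Lemma 2 is itself a consequence of Part 2 of Theorem 1.
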